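\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Si}{Si}

\begin{document}
\title{Work-Conserving Cooperative Access in Two-User Cognitive Radio Networks: Exact Delays and Their Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted cognitive radio system with one primary user (PU), one relaying secondary user (SU), Bernoulli arrivals, independent link outages and perfect sensing. Ashour et al.\ found the average delays when the SU chooses at random between its own queue and the relay queue, and wastes the slot if the chosen queue is empty. They left the work-conserving version unsolved, because it couples all three queues. We solve it for every service probability and all stable arrival rates. The joint moment generating function of the three queues and both average delays are given by an explicit series of contour integrals of algebraic functions. After $n$ terms, the error in the average queue lengths is $O(n(4/5)^n)$. The constant is explicit, and the ratio $4/5$ does not depend on any system parameter, including the load. When the SU's link to the destination is at least as reliable as the PU's, we also show that this policy traces the whole Pareto frontier of average delays over all causal rules for admitting and scheduling uncoded packets at the SU. The frontier is given in closed form.
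\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} secondary user (SU) of a cognitive radio network transmits in the slots that a primary user (PU) leaves free. If the SU also relays packets that the PU failed to deliver, the PU empties its queue sooner and more slots become free \cite{Simeone,Sadek}. The SU must then divide these slots between relayed packets and its own, and this division determines the delay of both users.

Rong and Ephremides \cite{Rong} computed the two-user delays when the relay queue has strict priority. The work closest to ours is that of Ashour, El-Sherif, ElBatt and Mohamed \cite{Ashour14}, in which the SU selects its own queue with probability (w.p.) $a$ and the relay queue otherwise. Their main result \cite[Theorem 5]{Ashour14} gives both average delays, provided that a slot is wasted whenever the selected queue is empty. They point out that removing this waste calls for the joint moment generating function (MGF) of three queues, and they leave that problem open. The same restriction appears in the extension to probabilistic admission \cite{Ashour15} and in \cite{Elmahdy16}, where the SU delay is minimized under a constraint on the PU delay. Elmahdy et al.\ \cite{Elmahdy17} take up this minimization for the work-conserving policy, and approach it through a bound and a suboptimal algorithm.

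In queueing terms, the SU is a two-class generalized processor sharing server, and the busy periods of the PU feed it with dependent batches of unbounded size. Two-queue models of this kind can be reduced to boundary value problems \cite{FI,CB,WLB}. In general, their solution involves a conformal map that has to be found numerically; see also \cite{FR} on the difficulties caused by large jumps. Walraevens, van Leeuwaarden and Boxma \cite{WLB} give, as an alternative, approximations based on power series in the service probability. To our knowledge, no explicit solution of the present three-queue system was available. Our contributions are the following.
\begin{enumerate}
\item For every $a\in(0,1)$ and all stable arrival rates, we derive the joint MGF of the three queues and both average delays under the work-conserving policy (Theorem~\ref{main}). The solution is an explicit series, with no conformal map or unknown constant left to determine. For $a\in\{0,1\}$ the delays are rational expressions.
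\item We prove that the series converges with ratio at most $4/5$ for all these parameter values, and we bound the truncation error explicitly (Theorem~\ref{rate}).
\item We show that both delays are strictly smaller than those of \cite{Ashour14}, and we identify the gains exactly (Proposition~\ref{gain}).
\item If the SU's link to the destination is at least as reliable as the PU's, we show that every causal admission and scheduling policy is matched or beaten, in both average delays at once, by some value of $a$ (Theorem~\ref{region}). This gives the least SU delay under a PU delay constraint in closed form.
\end{enumerate}

The MGF method for interacting queues follows \cite{SS}. Our series corrects the two boundaries in turn, an idea shared with the classical alternating method of Schwarz and with the compensation approach \cite{AWZ}. The last contribution uses the achievable region viewpoint of \cite{CM}.

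Section~\ref{model} describes the system and the policies. Section~\ref{stab} treats stability. Section~\ref{delay} contains the exact solution and its convergence rate, and Section~\ref{trade} studies the tradeoff between the two delays. Section~\ref{num} gives a numerical example, and Section~\ref{conc} concludes.

\section{System Model}\label{model}
We use the model of \cite{Ashour14}. A PU and an SU with infinite buffers send packets to a common destination, and each transmission takes one slot. Their arrivals are independent Bernoulli processes with rates $\lambda_p$ and $\lambda_s$. Sensing is perfect. The links from the PU to the destination, from the PU to the SU, and from the SU to the destination succeed w.p.\ $f_{pd}$, $f_{ps}$ and $f_{sd}$, independently across links and slots and independently of the arrivals. All five parameters lie in $(0,1)$.

For a parameter $u$ we write $\bar u=1-u$; a bar never denotes complex conjugation. We set
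\begin{gather}
f=f_{sd},\qquad r=f_{ps}(1-f_{pd}),\qquad \mu=f_{pd}+r,\qquad \rho=\lambda_p/\mu,\qquad \lambda_r=r\rho,\notag\\
\kappa=\frac{f+r}{\mu},\qquad \pi_0=1-\rho-\frac{\lambda_r+\lambda_s}{f}=\frac{f-\kappa\lambda_p-\lambda_s}{f}.
\end{gather}

\subsection{Queueing Model}
The PU holds a queue $Q_p$. The SU holds a relay queue $Q_{sp}$ and a queue $Q_s$ of its own packets. The system starts empty, and the lengths at the start of slot $t$ satisfy
\begin{equation}\label{evol}
Q_k^{t+1}=Q_k^t-Y_k^t+X_k^t,\qquad k\in\{p,sp,s\},
\end{equation}
where $X_k^t$ and $Y_k^t$ indicate an arrival and an actual departure. Steady-state variables carry no time index, and $N_k=\E[Q_k]$. By Little's law, the average delays are
\begin{equation}\label{little}
D_p=\frac{N_p+N_{sp}}{\lambda_p},\qquad D_s=\frac{N_s}{\lambda_s}.
\end{equation}
The joint MGF is $G(x,y,z)=\E[x^{Q_p}y^{Q_{sp}}z^{Q_s}]$.

\subsection{Cooperation Strategy}
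For $a\in[0,1]$, the work-conserving policy WC($a$) operates as follows.
\begin{enumerate}
\item If $Q_p>0$, the PU transmits. The packet is delivered w.p.\ $f_{pd}$, moves to $Q_{sp}$ w.p.\ $r$, and otherwise stays in $Q_p$.
\item If $Q_p=0$ and both queues of the SU are nonempty, the SU transmits from $Q_s$ w.p.\ $a$ and from $Q_{sp}$ w.p.\ $\bar a$.
\item If $Q_p=0$ and exactly one queue of the SU is nonempty, the SU transmits from that queue.
\item A packet sent by the SU is delivered w.p.\ $f$, and otherwise stays in its queue.
\end{enumerate}
The policy of \cite{Ashour14}, which we call NWC($a$), makes the random choice of step 2 even when a queue is empty. A constant admission probability $p_a>0$, as in \cite{Ashour15}, is covered by replacing $f_{ps}$ with $p_af_{ps}$.

The following functions describe the arrivals, a PU transmission and a randomized SU transmission:
\begin{gather}
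S(z)=\bar\lambda_s+\lambda_sz,\qquad \Lambda(x,z)=(\bar\lambda_p+\lambda_px)S(z),\notag\\
b(x,y)=\bar\mu x+f_{pd}+ry,\qquad w(y,z)=\bar f+\frac{f\bar a}{y}+\frac{fa}{z}.
\end{gather}

\section{Stable Throughput Region}\label{stab}
The stability condition $\pi_0>0$ is known \cite{Rong,Ashour14}. We include a proof because we need the explicit exponential moment that comes with it.

\begin{proposition}\label{stability}
For every $a\in[0,1]$, WC($a$) has a stationary distribution if and only if $\pi_0>0$. In that case the distribution is unique, and the system is empty w.p.\ $\pi_0$. Moreover, with
\begin{equation}\label{eta}
\epsilon=\frac{f\pi_0}{(\kappa+1)^2},\qquad \eta=e^{\epsilon},\qquad \xi=\eta^{\kappa},\qquad \sigma=e^{-\epsilon f\pi_0/2}<1,
\end{equation}
we have $G(\xi,\eta,\eta)<\infty$ and
\begin{equation}\label{drift}
\Lambda(\xi,\eta)b(\xi,\eta)\le\sigma\xi,\qquad \Lambda(\xi,\eta)w(\eta,\eta)\le\sigma .
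\end{equation}
\end{proposition}

\begin{proof}
Let $W^t=\kappa Q_p^t+Q_{sp}^t+Q_s^t$. Its increment $\Delta$ is bounded, with conditional mean $-f\pi_0$ in every nonempty state and $f-f\pi_0$ in the empty state. Under a stationary distribution $\E[\Delta]=0$, as one sees by truncating $W$ and using dominated convergence. Hence the empty state has probability $\pi_0$. This state can be reached from every state, so $\pi_0>0$ and the stationary distribution is unique.

Conversely, let $\pi_0>0$. Hoeffding's lemma \cite{Hoeffding} states that $\E[e^{\epsilon\Delta}]\le\exp(\epsilon\E[\Delta]+\epsilon^2\ell^2/8)$ if $\Delta$ lies in an interval of length $\ell$. With $\ell=2\kappa+2$, it bounds the conditional mean of $\eta^\Delta$ by $\sigma$ in every nonempty state. The cases $Q_p>0$ and $Q_p=0$ are the two inequalities in (\ref{drift}). Thus $\E[\eta^{W^{t+1}}]\le\sigma\E[\eta^{W^t}]+\eta^{\kappa+1}$, and the return time $T$ to the empty state satisfies
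\begin{equation}\label{cycle}
\Prob[T>t]\le\eta^{\kappa+1}\sigma^{t-1}.
\end{equation}
The chain is therefore positive recurrent, and it is aperiodic. Since $\E[\eta^{W^t}]$ is bounded in $t$, Fatou's lemma gives $G(\xi,\eta,\eta)<\infty$.
\end{proof}

\section{Average Delay Characterization}\label{delay}
In this section, $\pi_0>0$ and $0<a<1$ unless stated otherwise. We first construct the algebraic functions that appear in the solution.

Call a Laurent series \emph{positive} if all its coefficients are nonnegative. We use the following \emph{fixed-point principle}. Let $F(u,v)$ be a positive series with no negative powers of $u$, where $v$ may be a vector. Suppose that $F(u_0,v_0)\le u_0$ at a point with positive coordinates. The iterates of $u\mapsto F(u,v)$, started from $u=0$, are positive series in $v$. By induction, they increase coefficientwise and are at most $u_0$ at $v_0$. They therefore converge, uniformly on $|v|=v_0$, to a positive series $\hat u$ with
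\[
\hat u(v)=F(\hat u(v),v),\qquad |\hat u(v)|\le\hat u(v_0)\le F(u_0,v_0).
\]
The series $\hat u$ does not depend on the choice of $(u_0,v_0)$. If $F(u_0,v_0)<u_0$, then Rouch\'e's theorem shows that $\hat u(v)$ is the only fixed point in $|u|\le u_0$.

By (\ref{drift}), the principle applies to the quadratic equation $x=\Lambda(x,z)b(x,y)$. For $|y|,|z|\le\eta$, its root $\hat x(y,z)$ in $|x|<\xi$ is a positive power series. So is
\begin{equation}
A(y,z)=\Lambda(\hat x(y,z),z).
\end{equation}
By (\ref{drift}) again, $Aw\le\sigma$ at $(\eta,\eta)$. The principle applied at $x=y=z=1$ gives $A(1,1)\le1$, so $Aw\le1$ at $(1,1)$. Next, define
\begin{equation}
\Phi(y,z)=\frac{f\bar aA}{1-A(\bar f+fa/z)},\qquad \Psi(y,z)=\frac{faA}{1-A(\bar f+f\bar a/y)},
\end{equation}
and expand both as geometric series, which are positive. At a point of $(0,\eta]^2$ where $Aw\le1$, they converge and satisfy $\Phi\le y$ and $\Psi\le z$, strictly if $Aw<1$. Hence the equations $y=\Phi(y,z)$ and $z=\Psi(y,z)$ have, respectively, positive solutions $\hat y(z)$ and $\hat z(y)$, and
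\begin{equation}\label{roots}
\hat y(\eta)<\eta,\qquad \hat z(\eta)<\eta,\qquad \hat y(1)\le1,\qquad \hat z(1)\le1 .
\end{equation}

Wherever these solutions are nonzero, they satisfy $Aw=1$. A zero value forces $A=0$, then $\hat x=Ab=0$, and then $S(z)=0$. So $\hat z$ never vanishes, and $\hat y$ vanishes at one point at most. Eliminating $\hat x$ shows that both are branches of
\begin{equation}
w-\bar\mu=S(z)\,w\,\big[\bar\lambda_p(w-\bar\mu)+\lambda_p(f_{pd}+ry)\big].
\end{equation}
After multiplication by $y^2z^2$, this equation is cubic in each variable.

For a Laurent series $H$ that converges absolutely on the circle of radius $\eta$, let $[H]_+$ be its part with strictly positive powers:
\begin{equation}
[H]_+(u)=\frac{1}{2\pi \mathrm i}\oint_{|v|=\eta}\frac{uH(v)}{v(v-u)}\,dv,\qquad |u|<\eta .
\end{equation}
Define two operators on power series, and two functions, by
\begin{gather}
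(\cZ F)(y)=\big[F(\hat z(y))\big]_+,\qquad (\cY F)(z)=\big[F(\hat y(z))\big]_+,\notag\\
\alpha(y)=\left[\frac{(y-1)\hat z(y)}{y-\hat z(y)}\right]_+,\qquad
\beta(z)=\left[\frac{(z-1)\hat y(z)}{z-\hat y(z)}\right]_+ .
\end{gather}
By (\ref{roots}), the two fractions expand into absolutely convergent geometric series on that circle.

\begin{theorem}\label{main}
Let $\pi_0>0$ and $0<a<1$. The functions
\begin{equation}\label{series}
V_n=\sum_{k=0}^{n-1}(\cY\cZ)^k(\beta+\cY\alpha),\qquad U_n=\alpha+\cZ V_n
\end{equation}
converge uniformly on the disk of radius $\eta$ to limits $V$ and $U$. Under WC($a$), for $|x|\le\xi$ and $|y|,|z|\le\eta$,
\begin{equation}\label{MGF}
G(x,y,z)=\frac{\Lambda\,(x-Ab)\,B}{(x-\Lambda b)(1-Aw)},
\end{equation}
where the right side is extended by continuity to its singular points, and
\begin{equation}\label{B}
B(y,z)=f\pi_0\left[\Big(\frac1y-\frac1z\Big)\big(U(y)-V(z)\big)+1-\frac{\bar a}{y}-\frac az\right].
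\end{equation}
The average delays are given by (\ref{little}) with
\begin{equation}\label{means}
N_p=\frac{\lambda_p\bar\lambda_p}{\mu-\lambda_p},\qquad
N_s=\frac{c_s-c_r+\delta_rN}{f\pi_0}+U'(1)-V'(1),\qquad N_{sp}=N-N_s,
\end{equation}
where
\begin{gather}
h=\frac{\lambda_p\bar\mu}{\mu(\mu-\lambda_p)},\qquad
N=\frac{\lambda_s\bar\lambda_s+\lambda_r+(f+r)(\lambda_s+\lambda_r)h}{f\pi_0},\label{N}\\
c_s=\lambda_s(\bar\lambda_s+fah),\quad c_r=\lambda_r\big(1+(r+f\bar a)h\big),\quad
\delta_s=fa\bar\rho-\lambda_s,\quad \delta_r=f\bar a\bar\rho-\lambda_r .\label{cs}
\end{gather}
\end{theorem}

\begin{proof}
We derive the MGF first and the averages second. Let $\pi(k,i,j)$ be the stationary probability that $(Q_p,Q_{sp},Q_s)=(k,i,j)$. For the moment, define
\begin{equation}\label{UV}
U(y)=\frac{a}{\pi_0}\sum_{i\ge1}\pi(0,i,0)y^i,\qquad V(z)=\frac{\bar a}{\pi_0}\sum_{j\ge1}\pi(0,0,j)z^j .
\end{equation}
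We will show that these are the limits of (\ref{series}). The transmission in a slot multiplies $x^{Q_p}y^{Q_{sp}}z^{Q_s}$, on average, by the following factor:
\begin{itemize}
\item $b/x$, if $Q_p>0$;
\item $w$, if $Q_p=0$ and $Q_{sp},Q_s>0$;
\item $w+fa(1/y-1/z)$, if only $Q_{sp}$ is nonempty;
\item $w-f\bar a(1/y-1/z)$, if only $Q_s$ is nonempty;
\item $1=w+f(1-\bar a/y-a/z)$, if the system is empty.
\end{itemize}
The external arrivals contribute the factor $\Lambda$. With $G_0=G(0,y,z)$, stationarity gives
\begin{equation}\label{FE}
G=\Lambda\left[b\,\frac{G-G_0}{x}+wG_0+B\right]
\end{equation}
for $|x|\le\xi$ and $0<|y|,|z|\le\eta$. Here $(G-G_0)/x$ is a power series, so we may put $x=\hat x(y,z)$. Since $\Lambda b=x$ at this point, we obtain
\begin{equation}\label{G0}
(1-Aw)\,G_0=AB .
\end{equation}
Substituting (\ref{G0}) into (\ref{FE}) gives (\ref{MGF}).

By (\ref{G0}), $B=0$ wherever $Aw=1$. For $y\ne z$, this reads
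\begin{equation}\label{curve}
U(y)-V(z)=\frac{(y-1)z}{y-z}-a=\bar a-\frac{(z-1)y}{z-y}.
\end{equation}
Use the first form with $|y|=\eta$ and $z=\hat z(y)$, and the second with $|z|=\eta$ and $y=\hat y(z)$. In both cases $y\ne z$ by (\ref{roots}), and a possible zero of $\hat y$ is covered by continuity. Keeping the strictly positive powers gives
\begin{equation}\label{system}
U=\alpha+\cZ V,\qquad V=\beta+\cY U .
\end{equation}
Equip the power series without constant term with the norm $\|F\|=\sum_k|F_k|\eta^k$. Then $U$ and $V$ have finite norm by Proposition~\ref{stability}. Positivity of $\hat z$ gives
\[
\|\cZ F\|\le\sum_{k\ge1}|F_k|\,\hat z(\eta)^k\le\frac{\hat z(\eta)}{\eta}\|F\|,
\]
and likewise for $\cY$. Both operators are thus strict contractions. Iterating (\ref{system}) yields
\begin{equation}\label{rem}
V-V_n=(\cY\cZ)^nV,\qquad U-U_n=\cZ(\cY\cZ)^nV,
\end{equation}
and these remainders tend to zero in norm.

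We now compute the averages. All moments are finite, so every product of two queue lengths has zero mean increment under (\ref{evol}). Let $J=\mathbf 1[Q_p=0]$ and $\Delta_k=X_k-Y_k$. Flow balance gives $\E[Y_p]=\lambda_p$, $\E[J]=\bar\rho$, $\E[Y_s]=\lambda_s$ and $\E[X_{sp}]=\E[Y_{sp}]=\lambda_r$. Only one packet is sent in a slot, and the external arrivals are independent of that transmission. Therefore
\begin{gather*}
\E[\Delta_p^2]=2\lambda_p\bar\lambda_p,\qquad \E[\Delta_s^2]=2\lambda_s\bar\lambda_s,\qquad \E[\Delta_{sp}^2]=2\lambda_r,\\
\E[\Delta_p\Delta_s]=-\lambda_p\lambda_s,\qquad \E[\Delta_p\Delta_{sp}]=-\lambda_r,\qquad \E[\Delta_{sp}\Delta_s]=0 .
\end{gather*}
The product $Q_p^2$ gives the stated value of $N_p$. The products $Q_pQ_s$ and $Q_pQ_{sp}$ give
\[
\mu\E[(1-J)Q_s]=\lambda_pN_s+\lambda_s(N_p-\lambda_p),\qquad
\mu\E[(1-J)Q_{sp}]=\lambda_pN_{sp}+r(N_p-\rho).
\]
Since $N_p-\lambda_p=\mu h$ and $N_p-\rho=\lambda_ph$, these become
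\begin{equation}\label{JQ}
\E[JQ_s]=\bar\rho N_s-\lambda_sh,\qquad \E[JQ_{sp}]=\bar\rho N_{sp}-\lambda_rh .
\end{equation}
The products $Q_s^2$, $Q_{sp}^2$ and $Q_{sp}Q_s$ give
\begin{align}
\E[Q_sY_s]&=\lambda_sN_s+\lambda_s\bar\lambda_s,\notag\\
\E[Q_{sp}Y_{sp}]&=r\E[(1-J)Q_{sp}]+\lambda_r,\label{three}\\
\E[Q_sY_{sp}+Q_{sp}Y_s]&=r\E[(1-J)Q_s]+\lambda_sN_{sp}.\notag
\end{align}
By work conservation, the three left sides add up to $f\E[J(Q_{sp}+Q_s)]$. With (\ref{JQ}), this gives $N_{sp}+N_s=N$. Next, the definition of the policy and (\ref{UV}) give
\[
\E[Q_sY_s]=fa\E[JQ_s]+f\pi_0V'(1),\qquad \E[Q_{sp}Y_{sp}]=f\bar a\E[JQ_{sp}]+f\pi_0U'(1).
\]
The first two lines of (\ref{three}) thus become
\begin{equation}\label{split}
\delta_sN_s=c_s-f\pi_0V'(1),\qquad \delta_rN_{sp}=c_r-f\pi_0U'(1).
\end{equation}
Subtracting these equations, and using $N_{sp}=N-N_s$ and $\delta_s+\delta_r=f\pi_0$, gives (\ref{means}).
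\end{proof}

With $U$ and $V$ defined by (\ref{UV}), the computation of the averages is also valid for $a\in\{0,1\}$. We have $U=0$ for $a=0$ and $V=0$ for $a=1$. By (\ref{split}), the PU delay under WC(0) and the SU delay under WC(1) are
\begin{equation}\label{star}
D_p^*=\frac{N_p}{\lambda_p}+\frac{r\,\big(1+(f+r)h\big)}{\mu\,(f\bar\rho-\lambda_r)},\qquad
D_s^*=\frac{\bar\lambda_s+fh}{f\bar\rho-\lambda_s}.
\end{equation}
In each case the other delay follows from $N_{sp}+N_s=N$. The case $a=0$ is the one solved in \cite{Rong}.

The contraction factors used above give no uniform control as $\pi_0\to0$. The next theorem supplies a ratio that holds at every load.

\begin{theorem}\label{rate}
Let $\pi_0>0$ and $0<a<1$. For every $n\ge1$, the series $U-U_n$ and $V-V_n$ are positive, and each is at most $(4/5)^nV(1)$ at the point $1$. If $U_n,V_n$ replace $U,V$ in (\ref{means}), the errors in $N_s$ and $N_{sp}$ are at most
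\begin{equation}\label{err}
\frac{(\kappa+1)^2\,(n+16)}{4f\pi_0^2}\left(\frac45\right)^{n}.
\end{equation}
\end{theorem}

For fixed link probabilities, $O(1+\log(1/(\pi_0\tau)))$ terms therefore give the queue lengths to within any $\tau\in(0,1)$. The proof rests on two propositions. The first is a general fact about lattice distributions, and the second verifies its hypothesis in our system.

\begin{proposition}\label{fourier}
Let $\varphi(\theta)=\sum_{k\in\mathbb Z}m_ke^{\mathrm ik\theta}$, where $m_k\ge0$ and $\sum_km_k\le1$. Suppose that $\im\varphi\le0$ on $[0,\pi]$. Then, for every $j\ge1$, the coefficients of $\varphi^j$ with positive index sum to at most $4/5$.
\end{proposition}

\begin{proof}
Normalizing can only increase the sum, so assume that $\varphi(0)=1$. Let $K$ be an integer random variable with characteristic function $\varphi^j$, and let $q=\Prob[K\ge1]$. Let $\theta_0$ be the first zero of $\re\varphi^j$ in $(0,\pi]$, or $\pi$ if there is none.

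On $[0,\theta_0)$, the continuous argument of $\varphi$ that starts at $0$ satisfies $|j\arg\varphi|<\pi/2$. It is nonpositive because $\im\varphi\le0$. Hence $\im\varphi^j\le0$ on $[0,\theta_0]$.

The sine integral $\Si(u)=\int_0^u v^{-1}\sin v\,dv$ is odd. Its maximum is $\Si(\pi)=1.85\ldots<2$, and its minimum on $[\pi,\infty)$ is $\Si(2\pi)=1.41\ldots>4/3$. By bounded convergence,
\begin{equation}\label{si}
\E[\Si(\theta_0K)]=\lim_{\tau\downarrow0}\int_\tau^{\theta_0}\frac{\im\big(\varphi(\theta)^j\big)}{\theta}\,d\theta\le0 .
\end{equation}
If $\theta_0=\pi$, this gives $\frac43q-2(1-q)\le0$, so $q\le3/5$.

Otherwise $\E[\cos(\theta_0K)]=0$. Put $g(u)=\cos u+\frac32\Si(u)$. Then $g\ge-4$ everywhere, and $g\ge1$ on $[\pi,\infty)$. On $[0,\pi]$ we have $g(0)=1$ and $g'(u)=(\frac{3}{2u}-1)\sin u$. So $g$ first increases and then decreases on this interval, and $g\ge1$ there too. By (\ref{si}), $0\ge\E[g(\theta_0K)]\ge q-4(1-q)$, so $q\le4/5$.
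\end{proof}

\begin{proposition}\label{sign}
Let $\pi_0>0$, $0<a<1$ and $y_0=\hat y(1)$. Then $0<y_0\le1$, $\hat z(y_0)\le1$, and $\im\hat z(y_0e^{\mathrm i\theta})\le0$ for $0\le\theta\le\pi$.
\end{proposition}

\begin{proof}
By the construction of $\hat y$, we have $0<y_0\le1$ and $Aw=1$ at $(y_0,1)$. Hence $\Psi(y_0,1)=1$, and the fixed-point principle gives $\hat z(y_0)\le1$. If $Aw\le1$ held at $(y,1)$ for some $0<y<y_0$, the principle would give $\hat y(1)\le y$, which is false. Therefore
\begin{equation}\label{slope}
\partial_y(1/A)\ge\partial_yw=-f\bar a/y_0^2\qquad\text{at }(y_0,1).
\end{equation}

Put $P=\bar\lambda_p+\lambda_p\hat x(y,z)$, so that $A=PS$. Where $A\ne0$, the equation $\hat x=Ab$ can be written as
\begin{equation}\label{ident}
\lambda_p(f_{pd}+ry)=\frac1S-\frac{\bar\lambda_p}{A}-\bar\mu(P-\bar\lambda_p).
\end{equation}
On $z=1$ we have $P=A$. Differentiating in $y$ at $(y_0,1)$ gives $\lambda_pr=-m\,\partial_y(1/A)$, where $m=\bar\lambda_p-\bar\mu A(y_0,1)^2$. Since $\partial_yA\ge0$, it follows that $m>0$. By (\ref{slope}),
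\begin{equation}\label{key}
\lambda_pr/m\le f\bar a/y_0^2 .
\end{equation}

Now fix $y$ with $|y|=y_0$ and $\im y\ge0$. We claim that $\Psi(y,\cdot)$ maps the half-disk $\{|z|\le1,\ \im z\le0\}$ into itself. For $z$ in this set, positivity gives $|\Psi|\le\Psi(y_0,1)=1$. If $A=0$, then $\Psi=0$. If $A\ne0$, take imaginary parts in (\ref{ident}), using $P=A/S$ and $\im A=-|A|^2\im(1/A)$:
\[
\lambda_pr\im y=(1-\bar\mu\re A)\im\frac1S-\big(\bar\lambda_p-\bar\mu|P|^2\re S\big)\im\frac1A .
\]
The first term on the right is nonnegative, because $|A|\le1$ and $\im S\le0$. Also $\bar\lambda_p-\bar\mu|P|^2\re S\ge m$, because $|P|\le A(y_0,1)$ and $\re S\le1$. With (\ref{key}), we obtain
\[
\im\frac1A\ge-\frac{\lambda_pr}{m}\im y\ge-\frac{f\bar a}{y_0^2}\im y=\im\frac{f\bar a}{y}.
\]
So $\Psi=fa/(1/A-\bar f-f\bar a/y)$ has nonpositive imaginary part, which proves the claim. The iterates that define $\hat z(y)$ start at $0$ and stay in the closed half-disk. Their limit lies there as well.
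\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
Apply Proposition~\ref{fourier} to $\varphi(\theta)=\hat z(y_0e^{\mathrm i\theta})$, as Proposition~\ref{sign} allows. It gives $[\hat z^j]_+(y_0)\le4/5$ for all $j\ge1$. For a positive series $F=\sum_{j\ge1}F_jz^j$ of finite norm, it follows that
\[
(\cY\cZ F)(1)\le(\cZ F)(\hat y(1))=\sum_{j\ge1}F_j\,[\hat z^j]_+(y_0)\le\tfrac45F(1).
\]
Also $(\cZ F)(1)\le F(\hat z(1))\le F(1)$. Since $V$ is positive, the first assertion follows from (\ref{rem}).

Let $R$ be either remainder in (\ref{rem}). By (\ref{UV}), $\pi_0V(1)\le1$, so $\pi_0R(1)\le(4/5)^n$. At $(\eta,\eta)$ we have $B=f\pi_0(1-1/\eta)$ and
\[
1/A-w\ge w(1/\sigma-1)\ge\epsilon f\pi_0/(2\eta).
\]
Using the contraction in norm, (\ref{G0}) and $\epsilon<1$, we get
\[
\pi_0R(\eta)\le\pi_0V(\eta)\le G(0,\eta,\eta)\le 2(e^\epsilon-1)/\epsilon<4 .
\]
For all real $k$ and $L$ we have $k\le L+\eta^{k-L}/\epsilon$. Take $L=n\ln(5/4)/\epsilon\le n/(4\epsilon)$ and sum against the coefficients of $R$:
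\[
0\le R'(1)\le LR(1)+\frac{(4/5)^n}{\epsilon}R(\eta)\le\frac{n/4+4}{\pi_0\epsilon}\left(\frac45\right)^n .
\]
The right side equals (\ref{err}). The error in (\ref{means}) is the difference of two numbers in this range, so it obeys the same bound.
\end{proof}

\section{Delay Tradeoff}\label{trade}
We first compare WC($a$) with NWC($a$). We then vary $a$, and finally compare with general policies.

\begin{proposition}\label{gain}
Suppose that $\delta_s>0$ and $\delta_r>0$, which is the stability condition of NWC($a$). Passing from NWC($a$) to WC($a$) reduces $D_p$ and $D_s$, respectively, by the strictly positive amounts
\[
\frac{f\pi_0U'(1)}{\lambda_p\delta_r}\qquad\text{and}\qquad\frac{f\pi_0V'(1)}{\lambda_s\delta_s}.
\]
\end{proposition}

\begin{proof}
In the notation of (\ref{cs}), \cite[Theorems 1 and 5]{Ashour14} state that NWC($a$) is stable for $\delta_s,\delta_r>0$, with $N_p$ as in (\ref{means}), $N_{sp}=c_r/\delta_r$ and $N_s=c_s/\delta_s$. Compare these with (\ref{split}). The hypothesis forces $0<a<1$, and the states $(0,1,0)$ and $(0,0,1)$ have positive probability. So $U'(1),V'(1)>0$ by (\ref{UV}).
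\end{proof}

The loss from wasted slots is unbounded. Since $\delta_s+\delta_r=f\pi_0$, every stable NWC($a$) has
\begin{equation}\label{loss}
D_p\ge\frac{r}{\mu f\pi_0},\qquad D_s\ge\frac{\bar\lambda_s}{f\pi_0}.
\end{equation}
Both bounds diverge as $(\lambda_p,\lambda_s)$ approaches a point with $\pi_0=0$ and both rates positive, while $D_p^*$ and $D_s^*$ stay bounded. The work-conserving policy can therefore protect whichever user is chosen, and NWC($a$) can protect neither.

The next result has an analogue for two-class processor sharing in \cite{Wal17}.

\begin{proposition}\label{mono}
Let $\pi_0>0$. Under WC($a$), both delays are continuous in $a\in[0,1]$. The delay $D_p$ is strictly increasing and $D_s$ is strictly decreasing.
\end{proposition}

\begin{proof}
Let $a<a'$. Run both policies with the same arrivals and link outcomes, and with a common uniform variable $\zeta^t$ for the choice of queue in each slot. The processes $Q_p$ and $Q_{sp}+Q_s$ are then the same in both systems, and so is the return time $T$ to the empty state.

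By induction, $Q_s^t(a)\ge Q_s^t(a')$. Indeed, a positive gap shrinks by at most one in a slot. If the gap is zero, the two states agree, and a departure from $Q_s$ under $a$ implies one under $a'$. By regeneration,
\[
N_s(a)-N_s(a')=\frac{1}{\E[T]}\,\E\sum_{t<T}\big(Q_s^t(a)-Q_s^t(a')\big).
\]
This is positive, because with positive probability the cycle reaches $(0,1,1)$, then $\zeta^t\in(a,a']$, and the transmission succeeds. The sum is at most $T^2$, which is integrable by (\ref{cycle}). It vanishes unless $\zeta^t\in(a,a']$ for some $t<T$, so dominated convergence gives continuity. The claims on $D_p$ follow because $N_p$ and $N$ do not depend on $a$.
\end{proof}

By a \emph{causal policy} we mean the following. The PU transmits whenever it is backlogged. In each slot, the SU decides whether it would admit an overheard packet, and which queue, if any, it serves if the PU is idle. It may use the whole past and private randomness, but not the link outcomes of the current slot. A packet that is not admitted stays in $Q_p$, and packets are not coded, duplicated or discarded. The delays are defined by (\ref{little}), with each numerator read as the upper limit of the time-averaged expected backlog. This class contains WC($a$) and the policies of \cite{Ashour14,Ashour15,Elmahdy16}.

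\begin{theorem}\label{region}
Let $\pi_0>0$ and $f_{sd}\ge f_{pd}$. Every causal policy satisfies
\begin{equation}\label{bounds}
D_p\ge D_p^*,\qquad D_s\ge D_s^*,\qquad \lambda_pD_p+\lambda_sD_s\ge N_p+N,
\end{equation}
with the constants of (\ref{means}), (\ref{N}) and (\ref{star}). Each point of this region at which the third bound is tight is attained by WC($a$) for exactly one $a\in[0,1]$. Hence, for every causal policy, some WC($a$) has no larger delay for either user. If only policies that admit every packet are compared, the assumption $f_{sd}\ge f_{pd}$ can be dropped.
\end{theorem}

\begin{proof}
Drive all policies by the same arrivals and by one uniform variable $\omega^t$ per slot. A PU packet is delivered if $\omega^t\le f_{pd}$, and is offered to the SU if $f_{pd}<\omega^t\le\mu$. An SU transmission succeeds if $\omega^t\le f$. Only one user transmits in a slot, and the decisions are independent of $\omega^t$, so each system keeps its law.

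Let $\tilde Q^t$ be the length of the PU queue when every packet is admitted. By induction, $Q_p^t\ge\tilde Q^t$ under any policy. Put
\[
C^t=\mathbf 1[\tilde Q^t>0,\ \omega^t\le f_{pd}]+\mathbf 1[\tilde Q^t=0,\ \omega^t\le f].
\]
If $\tilde Q^t>0$, the PU transmits under every policy. If $\tilde Q^t=0$, a delivery requires $\omega^t\le\max(f_{pd},f)=f$. So no policy delivers a packet unless $C^t=1$. For a policy that admits every packet, $Q_p^t=\tilde Q^t$, and this conclusion needs no assumption on $f_{pd}$.

The total backlog $L^t$ of any policy therefore satisfies
\[
L^{t+1}\ge\max(L^t-C^t,0)+X_p^t+X_s^t,
\]
with equality under every WC($a$). The right side is nondecreasing in $L^t$, so WC($a$) minimizes $L^t$ on every sample path. Its expected backlog converges to $N_p+N$, by the exponential bound in the proof of Proposition~\ref{stability}. This proves the third inequality.

The same argument applies to $Q_p+Q_{sp}$, with arrivals $X_p^t$ and equality under WC(0). It also applies to $Q_s$, with arrivals $X_s^t$, service indicator $C^t\mathbf 1[\tilde Q^t=0]$ and equality under WC(1). This proves the first two inequalities.

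Every WC($a$) makes the third bound tight. By Proposition~\ref{mono}, its delay pair moves continuously and strictly monotonically from the endpoint with $D_p=D_p^*$ to the endpoint with $D_s=D_s^*$. Every point of (\ref{bounds}) is coordinatewise at least some point of this segment.
\end{proof}

In particular, consider the problem posed in \cite{Elmahdy16,Elmahdy17} of minimizing $D_s$ subject to $D_p\le\psi$, now over all causal policies. For $\pi_0>0$ and $f_{sd}\ge f_{pd}$, it is feasible if and only if $\psi\ge D_p^*$, and its optimal value is
\begin{equation}\label{opt}
\max\left\{D_s^*,\ \frac{N_p+N-\lambda_p\psi}{\lambda_s}\right\}.
\end{equation}
If the first entry is the maximum, WC(1) is optimal. Otherwise an optimal policy is WC($a$), where $a$ is the unique solution of $D_p(a)=\psi$. Theorems~\ref{main} and~\ref{rate} evaluate $D_p(a)$ to any prescribed accuracy.

\section{Numerical Results}\label{num}
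We evaluate the closed-form expressions above for the links used in \cite{Ashour14}, namely $f_{pd}=0.3$, $f_{ps}=0.4$ and $f_{sd}=0.8$. No simulation is involved.

For $\lambda_p=\lambda_s=0.2$, the region (\ref{bounds}) is, to two decimals,
\[
D_p\ge3.70,\qquad D_s\ge3.41,\qquad D_p+D_s\ge10.42 .
\]
As $a$ goes from $0$ to $1$, the pair $(D_p,D_s)$ under WC($a$) moves from $(3.70,6.72)$ to $(7.01,3.41)$. The table compares NWC($a$) with the least SU delay (\ref{opt}) that can be attained without increasing the PU delay.
\begin{center}
\begin{tabular}{cccc}
\hline
$a$ & $D_p$ under NWC($a$) & $D_s$ under NWC($a$) & least $D_s$\\
\hline
0.5 & 5.78 & 15.35 & 4.65\\
0.6 & 7.35 & 8.59 & 3.41\\
0.7 & 11.64 & 6.07 & 3.41\\
\hline
\end{tabular}
\end{center}
Under NWC(0.6), both users wait longer than under any of the policies WC($a$). The gap is larger near the stability boundary. For $\lambda_p=0.2$ and $\lambda_s=0.42$, (\ref{loss}) gives $D_p>63$ for every stable NWC($a$), while $D_p^*$ is still $3.70$.

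\section{Conclusion}\label{conc}
We solved the three-queue delay problem left open in \cite{Ashour14}, for every service probability and all stable arrival rates. For $0<a<1$ the solution is an infinite series rather than a finite expression. It converges with ratio at most $4/5$ at every load; we do not claim that this ratio is sharp. When $f_{sd}\ge f_{pd}$, the single parameter $a$ reaches every Pareto-optimal pair of average delays among causal policies. In that case neither admission control nor more elaborate scheduling at the SU can improve the tradeoff.

\end{document}
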